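# On Posterior Consistency in Stochastic Differential Equations with Random Effects and Sequentially Chosen Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Maitra and Bhattacharya (2015) studied the posterior distribution of the mean $\mu$ and variance $\omega^2$ of Gaussian random effects in the stochastic differential equations (SDE's) $dX_i=\phi_ib(X_i)dt+\sigma(X_i)dW_i$, with initial values and horizons $T_i$ fixed beforehand. We ask whether consistency survives when these are chosen in the light of earlier subjects.

We assume $C^1$ coefficients of linear growth with $\sigma>0$, a true value interior to a compact parameter rectangle, and a positive continuous prior density. We obtain a pathwise necessary and sufficient condition for consistency, which also yields posterior normality. Suppose further that $T_i\le1$ and that all paths start at a point $x$ where $b/\sigma$ vanishes to finite order $r\ge0$. Then $\sum T_i^{2r+2}=\infty$ is necessary for consistency, and it suffices under every sequential design if and only if $b$ does not change sign at $x$. When $b$ changes sign, as for Ornstein–Uhlenbeck paths started at zero, the posterior of $\omega^2$ can concentrate at wrong values although a consistent estimator exists. The threshold for this failure is an iterated logarithm, and for horizons tending to zero we find the exact worst-case error.

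## 1 Introduction

In a mixed effects model based on SDE's, a diffusion describes each subject, and a random coefficient in its drift distinguishes one subject from another. We consider the model of Delattre, Genon-Catalot and Samson (2013):
$$dX_i(t)=\phi_ib(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i. \tag{1.1}$$
The path $X_i$ is observed on $[0,T_i]$. The Wiener processes $W_i$ and the effects $\phi_i\sim N(\mu,\omega^2)$ are all independent. The functions $b$ and $\sigma$ are known, and $\theta=(\mu,\omega^2)$ is unknown.

Let $\mathcal F_n$ be generated by the first $n$ observed paths. A *sequential design* makes $(x^i,T_i)\in\mathbb R\times(0,\infty)$ an $\mathcal F_{i-1}$-measurable function of the data. The design is *fixed* if these pairs are non-random. We assume the following throughout.

- **(H1)** The functions $b$ and $\sigma$ are $C^1$ on $\mathbb R$ with at most linear growth, and $\sigma>0$.
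- **(H2)** The parameter space is $\Omega=[\underline\mu,\overline\mu]\times[\underline\omega^2,\overline\omega^2]$, with $\underline\omega^2>0$. The true value $\theta_0=(\mu_0,\omega_0^2)$ is interior to $\Omega$. The prior has a positive continuous density on $\Omega$.

Put
$$U_i(t)=\int_0^t\frac{b(X_i)}{\sigma^2(X_i)}\,dX_i,\qquad V_i(t)=\int_0^t\frac{b^2(X_i)}{\sigma^2(X_i)}\,ds,$$
and omit the argument when $t=T_i$. By Girsanov's theorem, the density of $X_i$ given $\mathcal F_{i-1}$, relative to the driftless law, is
$$f_i(X_i|\theta)=(1+\omega^2V_i)^{-1/2}\exp\left\{\frac{\omega^2U_i^2+2\mu U_i-\mu^2V_i}{2(1+\omega^2V_i)}\right\}. \tag{1.2}$$
Thus the log-likelihood $\ell_n=\sum_{i\le n}\log f_i$ and the posterior $\pi_n$ have the same form under every design. We call $\pi_n$ *consistent* along a data sequence if its mass on each neighbourhood of $\theta_0$ tends to one.

Earlier theory for this model treats independent subjects. Delattre et al. (2013) analyse the maximum likelihood estimator (MLE) in the identically distributed case. Maitra and Bhattacharya (2015, 2016) treat the posterior and the MLE along convergent subsequences of fixed designs with positive definite limiting information. Their posterior consistency theorem for such designs also needs an exponential moment of $U_i^2$. Große Ruse, Samson and Ditlevsen (2017) allow covariates and multivariate states.

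Our question comes from Example 1 in the supplement of Maitra and Bhattacharya (2015). There $b=\sigma=1$ and $\omega^2=1$, and consistency for $\mu$ is decided by the divergence of $\sum T_i/(1+T_i)$. Does divergence of the information still decide the matter when $\omega^2$ is unknown and the horizons respond to the data? Write $A_n$ and $D_n$ for the accumulated conditional Fisher information about $\mu$ and $\omega^2$. Our answer has three parts.

1. Under any fixed design, the posterior is consistent exactly when $D_n\to\infty$. Under any sequential design, it suffices that also $\log\log A_n=o(D_n)$. Consistency always entails asymptotic normality (Theorems 1–3).
2. Suppose that $T_i\le1$ and that all paths start at a point $x$ where $b/\sigma$ vanishes to finite order, possibly zero. Then $D_n\to\infty$ suffices under all sequential designs **if and only if $b$ does not change sign at $x$** (Theorems 4 and 6).
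3. In the sign-changing case, consider designs with $T_i\to0$, $D_n\to\infty$ and $\limsup(\log\log A_n)/D_n\le\Gamma$. The largest possible asymptotic error in $\omega^2$, before truncation to the parameter range, is exactly $\kappa\sqrt{\Gamma/2}$. The explicit constant $\kappa$ depends only on the order of the zero, and is $(\sqrt{45}-\sqrt{29})/4$ for a simple zero (Theorems 5 and 6).

The closest results on sequential designs concern linear regression. With fixed regressors, least squares is strongly consistent once the smallest eigenvalue $\lambda_{\min}$ of the information diverges (Lai, Robbins and Wei, 1978). With sequential regressors, Lai and Wei (1982) require $\log\lambda_{\max}=o(\lambda_{\min})$ and show that $o$ cannot be replaced by $O$. Du, Nair and Janson (2025) prove posterior normality under that condition for Gaussian regression with known variance. They remove the condition for bandits and leave general parametric models open. In our model $\lambda_{\max}\asymp A_n$ and $\lambda_{\min}\asymp D_n$, so the sharp condition contains a second logarithm. The reason is a bound on the correlation of the two scores that holds for all $b$ and $\sigma$.

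Our counterexample starts from the old device of sampling to a foregone conclusion (Anscombe, 1954). That device alone leaves the posterior of $\mu$ consistent. We show that a sign change of $b$ lets a follow-up sample convert the vanishing error in $\mu$ into a non-vanishing error in $\omega^2$.

Section 2 treats arbitrary sequential designs, Section 3 treats a common initial value, and Section 4 concludes. We write $E_{i-1}$ for expectation given $\mathcal F_{i-1}$ under $\theta_0$. Constants in $\lesssim$, in $\asymp$, and in bounds for a single subject are non-random and independent of $i$. Asymptotic statements in $n$ hold almost surely (a.s.) under $\theta_0$.

## 2 Consistency and asymptotic normality of the posterior in the sequential set-up

### 2.1 A strong law and the information matrix

We shall repeatedly use the following standard strong law.

**Lemma 1.** *Let $z_i$ be martingale differences in a separable Hilbert space, with $E_{i-1}\|z_i\|^2\lesssim w_i$ for $\mathcal F_{i-1}$-measurable $w_i\ge0$. Then a.s. $\sum_{i\le n}z_i$ is bounded if $\sum w_i<\infty$, and is $o(\sum_{i\le n}w_i)$ otherwise.*

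Indeed, the martingale $\sum_iz_i/(1+w_1+\dots+w_i)$ is bounded in $L^2$ and so converges. Summation by parts gives both assertions.

Define
$$\beta_i(t)=\frac{U_i(t)-\mu_0V_i(t)}{1+\omega_0^2V_i(t)},\qquad S_i(t)=\frac{V_i(t)}{1+\omega_0^2V_i(t)}\le\omega_0^{-2}.$$
By Bayes' formula, $\mu_0+\omega_0^2\beta_i(t)$ is the conditional mean of $\phi_i$ given $\mathcal F_{i-1}$ and the path up to time $t$. Hence $\beta_i(\cdot)$ is a continuous martingale in the observation filtration. Its quadratic variation is $\int(1+\omega_0^2V_i)^{-2}dV_i=S_i(\cdot)$. In particular, every exponential moment of $\sup_t|\beta_i(t)|$ is bounded uniformly over designs.

The scores for $\mu$ and $\omega^2$ at $\theta_0$ are $\beta_i$ and $(\beta_i^2-S_i)/2=\int\beta_i\,d\beta_i$. The conditional information matrix therefore has entries
$$a_i=E_{i-1}S_i,\qquad c_i=E_{i-1}\int_0^{T_i}\beta_i\,dS_i,\qquad d_i=E_{i-1}\int_0^{T_i}\beta_i^2\,dS_i.$$
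Let $A_n,C_n,D_n$ be their partial sums, and let $I_n=\begin{pmatrix}A_n&C_n\\C_n&D_n\end{pmatrix}$. Itô's formula gives
$$\begin{gathered}E_{i-1}\beta_i^2=a_i,\qquad E_{i-1}\beta_i^3=3c_i,\qquad E_{i-1}\beta_i^4=6d_i,\\ E_{i-1}\beta_iS_i=c_i,\qquad E_{i-1}\beta_i^2S_i=d_i+\tfrac12E_{i-1}S_i^2.\end{gathered} \tag{2.1}$$
Related moment identities appear in Delattre et al. (2013).

By the Cauchy–Schwarz inequality, $(3c_i)^2\le6a_id_i$. By the last identity, both $d_i$ and $\frac12E_{i-1}S_i^2$ are at most $(6d_iE_{i-1}S_i^2)^{1/2}$. Consequently,
$$c_i^2\le\tfrac23a_id_i,\qquad a_i^2\le E_{i-1}S_i^2\asymp d_i\lesssim a_i\lesssim1. \tag{2.2}$$
It follows that $C_n^2\le\frac23A_nD_n$, and hence that
$$u^2A_n+2u\delta C_n+\delta^2D_n\asymp u^2A_n+\delta^2D_n\gtrsim(u^2+\delta^2)D_n. \tag{2.3}$$

Since $S_i\asymp V_i\wedge1$, Lemma 1 shows that a.s. $A_\infty=\infty$ if and only if $\sum(V_i\wedge1)=\infty$. Likewise, $D_\infty=\infty$ if and only if $\sum(V_i\wedge1)^2=\infty$.

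Put $M_n=\sum_{i\le n}\beta_i$ and $L_n=\log\log A_n$. Concatenating the $\beta_i(\cdot)$ gives a continuous martingale. By the Dambis–Dubins–Schwarz theorem, $M_n$ is therefore a Brownian motion evaluated at time $\sum_{i\le n}S_i$. These times have bounded gaps, and on $\{A_\infty=\infty\}$ they are asymptotic to $A_n$ by Lemma 1. The law of the iterated logarithm gives, for both signs,
$$\limsup_n\frac{\pm M_n}{\sqrt{2A_nL_n}}=1\qquad\text{on }\{A_\infty=\infty\}. \tag{2.4}$$

### 2.2 Consistency of the posterior distribution

#### 2.2.1 Expansion of the likelihood

Write $m=\mu-\mu_0$, $\delta=\omega^2-\omega_0^2$ and $\Lambda_n(m,\delta)=\ell_n(\theta)-\ell_n(\theta_0)$. The symbol $R_n$ denotes any term which, uniformly over $\Omega$, is $o(D_n)$ on $\{D_\infty=\infty\}$ and bounded on $\{D_\infty<\infty\}$.

By (1.2), subject $i$ contributes to $\Lambda_n$ the amount
$$\lambda_i=-\tfrac12\log(1+\delta S_i)+\frac{\delta\beta_i^2+2m\beta_i-m^2S_i}{2(1+\delta S_i)}. \tag{2.5}$$
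Here $1+\delta S_i(t)=(1+\omega^2V_i(t))/(1+\omega_0^2V_i(t))\asymp1$. With $\xi_i=(m+\delta\beta_i)/(1+\delta S_i)$ regarded as a process, Itô's formula gives $\lambda_i=\int\xi_i\,d\beta_i-\frac12\int\xi_i^2\,dS_i$. Therefore $\sum_{i\le n}E_{i-1}\lambda_i=-K_n(m,\delta)$, where by (2.3)
$$K_n(m,\delta)=\frac12\sum_{i\le n}E_{i-1}\int_0^{T_i}\frac{(m+\delta\beta_i)^2}{(1+\delta S_i)^2}\,dS_i\asymp m^2A_n+\delta^2D_n. \tag{2.6}$$

The difference $\lambda_i-m\beta_i$ is a quadratic polynomial in $m$. Its coefficients and their $\delta$-derivatives are $O(\beta_i^2+S_i)$, and $E_{i-1}(\beta_i^2+S_i)^2\lesssim d_i$. Apply Lemma 1 to the centred coefficients in the Sobolev space $H^1$ over the range of $\delta$, whose norm controls the supremum norm. This gives
$$\Lambda_n(m,\delta)=mM_n-K_n(m,\delta)+R_n. \tag{2.7}$$

On $\{A_\infty=\infty\}$, put
$$\hat m_n=M_n/A_n\to0,\qquad Z_n=M_nC_n/A_n.$$
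We have $(1+\delta S_i)^{-2}=1+O(S_i)$ and $E_{i-1}\int(1+|\beta_i|)S_i\,dS_i\lesssim d_i$. Expanding the square in (2.6) thus gives
$$K_n(\hat m_n+u,\delta)=K_n(u,\delta)+\hat m_n(uA_n+\delta C_n)+\tfrac12\hat m_n^2A_n+O(|\hat m_n|D_n).$$
Substituting in (2.7), we obtain
$$\Lambda_n(\hat m_n+u,\delta)=\frac{M_n^2}{2A_n}-K_n(u,\delta)-\delta Z_n+R_n. \tag{2.8}$$

#### 2.2.2 The criterion for consistency

If $A_\infty<\infty$, then $\Lambda_n$ is uniformly bounded by (2.7) and Lemma 1, so neither marginal posterior is consistent.

Suppose that $A_\infty=\infty$. Then $\Lambda_n=-K_n+o(A_n)$ uniformly, and $m^2A_n\lesssim K_n\lesssim(m^2+\delta^2)A_n$. Comparing $\{|m|>\epsilon\}$ with a small ball about $\theta_0$ shows that the posterior of $\mu$ is consistent.

For $\omega^2$, integrate the exponential of (2.8) over $u$ against the prior. The range of $u$ eventually contains a fixed neighbourhood of zero. By (2.6), the upper and lower bounds for the integral then carry the same factor $A_n^{-1/2}$. So the posterior density of $\delta$ is proportional to a function $p_n$ satisfying
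$$-k_2\delta^2D_n+R_n\le\log p_n(\delta)+\delta Z_n\le-k_1\delta^2D_n+R_n, \tag{2.9}$$
with constants $k_1,k_2>0$. For small $\eta>0$, let $J_n$ be whichever of $[\eta,2\eta]$ and $[-2\eta,-\eta]$ has $\delta Z_n\le0$. There are three cases.

- Suppose that $D_\infty<\infty$. Up to factors bounded in $n$, the $p_n$-mass of $J_n$ is at least $e^{\eta|Z_n|}$, and that of $[-\eta,\eta]$ is at most $e^{\eta|Z_n|}$. Consistency fails.
- Suppose that $D_\infty=\infty$ and $Z_n=o(D_n)$. The $p_n$-mass of $\{|\delta|>\epsilon\}$ is at most $e^{-k_1\epsilon^2D_n+o(D_n)}$. The total mass is at least $e^{-k_2\eta^2D_n+o(D_n)}$ for every small $\eta$. Consistency holds.
- Suppose that $D_\infty=\infty$ and $|Z_n|\ge\epsilon D_n$ along a subsequence. Take $\eta\le\epsilon/(16k_2)$. Along that subsequence, $\log p_n\ge\frac34\eta|Z_n|+o(D_n)$ on $J_n$, whereas $\log p_n\le\frac12\eta|Z_n|+o(D_n)$ on $[-\eta/2,\eta/2]$. Consistency fails.

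This proves the following criterion.

**Theorem 1.** *Assume (H1) and (H2). Under any sequential design, the following hold a.s. The posterior of $\mu$ is consistent if and only if $A_\infty=\infty$. The posterior of $\theta$ is consistent if and only if*
$$D_n\to\infty\qquad\text{and}\qquad\frac{M_nC_n}{A_nD_n}\to0. \tag{2.10}$$

#### 2.2.3 Verification of the criterion

We work on $\{D_\infty=\infty\}$ and verify $Z_n/D_n\to0$ in three situations.

First, (2.4) and $C_n^2\le A_nD_n$ give $Z_n/D_n=O(\sqrt{L_n/D_n})$. So $L_n=o(D_n)$ suffices.

Second, suppose that $|c_i|\lesssim a_i^{3/2+\eta}$ for some $0<\eta\le\frac12$. Hölder's inequality and (2.2) give $|C_n|\lesssim A_n^{1/2-\eta}D_n^{1/2+\eta}$. Hence
$$Z_n/D_n=O\big(L_n^{1/2}A_n^{-\eta}D_n^{\eta-1/2}\big)\to0.$$

Third, suppose that the design is fixed, so that $a_i,c_i,d_i$ are non-random. Discard subjects with $a_i=0$, which contribute nothing. By the Cauchy–Schwarz inequality,
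$$C_n^2\le\sum_{i\le n}a_iA_i^{-1/2}\sum_{i\le n}d_iA_i^{1/2}\le2A_n^{1/2}\sum_{i\le n}d_iA_i^{1/2}.$$
For $n$ in the block $\mathcal B_k=\{n:2^k\le A_n<2^{k+1}\}$, this implies
$$\frac{C_n^2}{A_nD_n^2}\le w_k:=2\sum_{i:A_i<2^{k+1}}(2^{-k}A_i)^{1/2}\frac{d_i}{D_i^2}.$$
Summing over $k$ first gives $\sum_kw_k\lesssim\sum_id_i/D_i^2<\infty$. Doob's inequality gives $E\max_{n\in\mathcal B_k}M_n^2/A_n\le8$. Since the $w_k$ are non-random,
$$E\sum_k\max_{n\in\mathcal B_k}(Z_n/D_n)^2\le8\sum_kw_k<\infty.$$
Again $Z_n/D_n\to0$ a.s.

**Theorem 2.** *Assume (H1) and (H2).*

*(a) Under a fixed design, the posterior is a.s. consistent if and only if $\sum(V_i\wedge1)^2=\infty$ a.s.*

*(b) Under a sequential design, it is a.s. consistent on the event $\{D_n\to\infty,\ \log\log A_n=o(D_n)\}$.*

*(c) Under a sequential design with $|c_i|\lesssim a_i^{3/2+\eta}$ for some $\eta\in(0,\frac12]$, it is a.s. consistent on $\{D_n\to\infty\}$.*

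### 2.3 Asymptotic normality of the posterior distribution

Suppose that (2.10) holds, and let $\hat\theta_n$ maximize $\ell_n$ over $\Omega$. Comparing it with the point $u=\delta=0$ in (2.8) gives $K_n(u,\delta)=o(D_n)$ at the maximizer. Thus $\hat\theta_n\to\theta_0$.

By (2.5), the contribution of subject $i$ to $-\ell_n''(\theta_0)$ has entries $S_i$, $S_i\beta_i$ and $S_i\beta_i^2-S_i^2/2$. Their conditional means are $a_i,c_i,d_i$, and their conditional variances are $O(d_i)$. All third derivatives of $\lambda_i$ are $O(S_i^2(1+\beta_i^2))$ on $\Omega$. This bound has conditional mean and variance $O(d_i)$. Lemma 1 therefore gives, uniformly on $\Omega$,
$$-\ell_n''(\theta)=I_n+o(D_n)+O(\|\theta-\theta_0\|D_n). \tag{2.11}$$

By (2.3), there is a ball $\mathcal N$ about $\theta_0$ on which eventually $-\ell_n''\succeq I_n/2$. Put $z=I_n^{1/2}(\theta-\hat\theta_n)$. By Taylor's formula and (2.11), the function $1_{\mathcal N}(\theta)\exp\{\ell_n(\theta)-\ell_n(\hat\theta_n)\}$ converges pointwise in $z$ to $e^{-\|z\|^2/2}$, and is dominated by $e^{-\|z\|^2/4}$. Also $\pi_n(\mathcal N)\to1$ by Theorem 1. Dominated convergence shows that the posterior density of $z$ tends to the standard normal density in $L^1$. Finally, (2.11) allows $I_n$ to be replaced by the observed information.

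**Theorem 3.** *Assume (H1) and (H2). Under any sequential design, a.s. on the event that $\pi_n$ is consistent,*
$$\big\|\pi_n-N\big(\hat\theta_n,\{-\ell_n''(\hat\theta_n)\}^{-1}\big)\big\|_{TV}\to0.$$

## 3 Consistency and inconsistency with a common initial value

We now let only the horizons vary. With $h=b/\sigma$, we add the following assumption.

- **(H3)** All $x^i$ equal $x$, and $T_i\le1$. For some integer $r\ge0$ and some $h_r\ne0$,
$$h(y)=h_r(y-x)^r+O(|y-x|^{r+1})\qquad\text{as }y\to x.$$

The case $b(x)\ne0$ is $r=0$. The drift changes sign at $x$ exactly when $r$ is odd. Put
$$v_i=T_i^{r+1},\qquad B_n=\sum_{i\le n}v_i,\qquad Q_n=\sum_{i\le n}v_i^2.$$

### 3.1 The information in a short path

Condition on $\mathcal F_{i-1}$ and suppress $i$. In this subsection, an order of magnitude for a random variable refers to every $L^p$ norm with $p<\infty$.

Let $\tau$ be the exit time of $X$ from $[x-1,x+1]$. The Burkholder–Davis–Gundy inequality gives $\sup_{t\le T}|X(t\wedge\tau)-x|=O(T^{1/2})$. Hence $P(\tau\le T)=O(T^q)$ for every $q$. As $S$ is bounded and $\sup|\beta|$ has bounded moments, stopping at $\tau$ changes $\beta$ and $S$ by $O(T^q)$ for every $q$.

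Since $\sigma$ is locally Lipschitz, $X(t\wedge\tau)-x=\sigma(x)W(t)+O(t)$. Thus
$$h(X(t))1_{\{t\le\tau\}}=h_r\sigma(x)^rW(t)^r+O(t^{(r+1)/2}).$$
In particular $V(T\wedge\tau)=O(v)$. Using $U=\phi V+\int h(X)\,dW$ and $v\le v^{1/2}T^{1/2}$, we obtain
$$S=O(v),\qquad\beta=h_r\sigma(x)^r\int_0^TW^r\,dW+O(v^{1/2}T^{1/2}). \tag{3.1}$$

Let $Y=h_r\sigma(x)^r\int_0^1W^r\,dW$, and set $\alpha=EY^2$, $\chi=EY^3/3$ and $\gamma=EY^4/6$. Brownian scaling, (2.1) and (3.1) give
$$a_i=v_i\{\alpha+O(T_i^{1/2})\},\qquad c_i=v_i^{3/2}\{\chi+O(T_i^{1/2})\},\qquad d_i=v_i^2\{\gamma+O(T_i^{1/2})\}. \tag{3.2}$$
Both $a_i$ and $d_i$ are nondecreasing in $T_i$. Hence $a_i\asymp v_i$ and $d_i\asymp v_i^2$ for all $T_i\in(0,1]$, and so $D_n\asymp Q_n$.

The constant $\chi$ depends on the parity of $r$. For even $r$, replacing $W$ by $-W$ shows that $Y$ is symmetric, so $\chi=0$. For odd $r$, write $Y_t=\int_0^tW^r\,dW$. Itô's formula and the martingale representation of $W(t)^{2r}$ give
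$$EY_1^3=3\int_0^1E\big[Y_tW(t)^{2r}\big]dt=6r\int_0^1\!\int_0^tE\big[W(s)^rW(t)^{2r-1}\big]ds\,dt.$$
The total degree $3r-1$ is even and all covariances are positive. Wick's formula therefore makes the integrand positive, so $\chi\ne0$.

Define
$$\rho=\frac{|\chi|}{\sqrt{\alpha\gamma}}\le\sqrt{2/3},\qquad\kappa=\frac{\rho}{1+\sqrt{1-\rho^2}}. \tag{3.3}$$
These constants depend only on $r$, and are positive exactly when $r$ is odd. For $r=1$, the variable $Y_1=(W(1)^2-1)/2$ has second, third and fourth moments $\frac12$, $1$ and $\frac{15}4$. This gives $\rho^2=16/45$ and $\kappa=(\sqrt{45}-\sqrt{29})/4$.

For even $r$, (3.2) verifies the hypothesis of Theorem 2(c) with $\eta=1/(2r+2)$. Together with Theorems 1 and 2(a), this proves the next result.

**Theorem 4.** *Assume (H1)–(H3). Under any sequential design, the posterior is a.s. inconsistent on $\{\sum T_i^{2r+2}<\infty\}$. If $r$ is even, or if the design is fixed, it is a.s. consistent on $\{\sum T_i^{2r+2}=\infty\}$.*

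### 3.2 The largest possible error

#### 3.2.1 Location of the posterior

We work on $\{T_i\to0,\ Q_\infty=\infty\}$, where $D_n=o(A_n)$ and $\sum_{i\le n}v_i^3=o(D_n)$. By (3.1) and Doob's inequality, $E_{i-1}\int S_i\beta_i^2\,dS_i\lesssim v_i^3$. Thus (2.6) becomes
$$K_n(u,\delta)=\tfrac12(u^2A_n+2u\delta C_n+\delta^2D_n)+O(u^2D_n)+o(D_n).$$
Since $C_n/A_n\to0$ and $C_n^2/A_n\le D_n$, Gaussian integration over $u$ in (2.8) shows that the posterior density of $\delta$ is proportional to
$$\exp\Big\{-\tfrac12\big(D_n-C_n^2/A_n\big)(\delta-\Delta_n)^2+o(D_n)\Big\},\qquad\Delta_n=-\frac{M_nC_n}{A_nD_n-C_n^2}. \tag{3.4}$$

Let $\tilde\omega_n^2$ be the point of $[\underline\omega^2,\overline\omega^2]$ nearest to $\omega_0^2+\Delta_n$. If $|\omega^2-\tilde\omega_n^2|>\epsilon$, moving $\omega^2$ halfway towards $\tilde\omega_n^2$ lowers $(\delta-\Delta_n)^2$ by at least $\epsilon^2/2$. As $D_n-C_n^2/A_n\ge D_n/3$, it follows that
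$$\pi_n\big(|\omega^2-\tilde\omega_n^2|>\epsilon\big)\to0\qquad\text{for every }\epsilon>0. \tag{3.5}$$

#### 3.2.2 An upper bound for the displacement

Suppose in addition that $\limsup L_n/D_n\le\Gamma<\infty$. We shall show that the subjects responsible for a large $M_n$ are essentially disjoint from those responsible for a large $C_n$.

Fix $\epsilon\in(0,1)$. Given integers $k,l\ge2$, call subject $i$ *long* if $d_i>\epsilon2^{l-k}a_i$, and *short* otherwise. For each pair $(k,l)$, this classification is $\mathcal F_{i-1}$-measurable. At time $n$ we use $k=\lfloor\log_2A_n\rfloor$ and $l=\lfloor\log_2D_n\rfloor$. Let $t_nA_n$ be the sum of $a_i$ over the short subjects $i\le n$.

*Long subjects.* Let $z_i$ be either $\beta_i$ or $S_i-a_i$, and put
$$N_{k,l}=\sup_n\Big|\sum_{i\le n}z_i1\{i\text{ is long},\ D_i<2^{l+1}\}\Big|.$$
For given $i$ and $l$, the sum of $2^{-k}a_i$ over those $k$ for which $i$ is long is at most $2d_i/(\epsilon2^l)$. Doob's inequality therefore gives $\sum_k2^{-k}EN_{k,l}^2\lesssim1/\epsilon$, uniformly in $l$. Hence $\sum_{k,l}2^{-k-l}N_{k,l}^2<\infty$ a.s.

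At time $n$, the long subjects thus contribute $o(\sqrt{A_nD_n})$ to $\sum_{i\le n}z_i$. In particular, the sum of $S_i$ over the short subjects is $(t_n+o(1))A_n$.

*Short subjects.* A continuous martingale $N$ starting at zero satisfies
$$P\big(|N_t|\ge y\text{ and }\langle N\rangle_t\le w\text{ for some }t\big)\le2e^{-y^2/(2w)}.$$
For each $(k,l)$, apply this to the concatenation of the short $\beta_i(\cdot)$. Take $w=j\epsilon2^k$ for integers $1\le j\le3/\epsilon+1$, and $y^2=2(1+\epsilon)w\log(kl)$. The probabilities are at most $2(kl)^{-1-\epsilon}$, so a.s. only finitely many of these events occur.

At time $n$, choose the smallest $j$ for which $w$ is at least the quadratic variation. Since $\log(kl)=L_n+o(D_n)$, we get
$$\frac{|M_n|}{\sqrt{A_nD_n}}\le\big\{2(1+\epsilon)(t_n+\epsilon)L_n/D_n\big\}^{1/2}+o(1). \tag{3.6}$$

*Early subjects.* Let $n'$ be the last index with $A_{n'}\le\epsilon A_n$, and put $q_n=D_{n'}/D_n$. As the $a_i$ are bounded, $L_{n'}=L_n+o(1)$. Therefore $L_n/D_n\le\Gamma q_n+o(1)$.

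Put $y_n=\sqrt{(1-t_n)(1-q_n)}$. The Cauchy–Schwarz inequality gives $\sqrt{t_nq_n}\le1-y_n$, so (3.6) implies
$$\frac{|M_n|}{\sqrt{A_nD_n}}\le\sqrt{2\Gamma}\,(1-y_n)+O(\sqrt\epsilon)+o(1). \tag{3.7}$$

*The cross information.* By (2.2), the subjects $i\le n'$ contribute at most $\sqrt{\epsilon A_nD_n}$ to $\sum_{i\le n}|c_i|$. The short subjects contribute at most $\sqrt{2\epsilon A_nD_n}$. For the remaining subjects, (3.2) gives $|c_i|\le(\rho+o(1))\sqrt{a_id_i}$. Hence
$$\varrho_n:=\frac{|C_n|}{\sqrt{A_nD_n}}\le\rho y_n+3\sqrt\epsilon+o(1). \tag{3.8}$$

Now $|\Delta_n|$ is the left side of (3.7) multiplied by $\varrho_n/(1-\varrho_n^2)$. This factor is increasing and Lipschitz on $[0,\sqrt{2/3}]$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ along a sequence, we find
$$\limsup_n|\Delta_n|\le\sqrt{2\Gamma}\max_{0\le y\le1}\frac{\rho y(1-y)}{1-\rho^2y^2}.$$
The maximum is attained at $y=(1+\sqrt{1-\rho^2})^{-1}$ and equals $\kappa/2$.

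**Theorem 5.** *Assume (H1)–(H3). Under any sequential design, (3.5) holds a.s. on $\{T_i\to0,\ \sum T_i^{2r+2}=\infty\}$. On the part of this event where $\limsup(\log\log A_n)/D_n\le\Gamma<\infty$, a.s.*
$$\limsup_n|\Delta_n|\le\kappa\sqrt{\Gamma/2}.$$

### 3.3 A design that attains the bound

#### 3.3.1 Construction

Let $r$ be odd, and fix $\mu_0$ and $\Gamma>0$. Put $s=(1-\rho^2)^{-1/2}$. Let $g(y)=1$ for $y\le1$, and $g(y)=\min\{1,(\gamma\Gamma y\log y)^{-1}\}$ for $y>1$. The design monitors the statistic
$$\bar M_n=\sum_{i\le n}\frac{U_i-\mu_0V_i}{1+V_i},$$
which tests $\mu=\mu_0$ and does not involve $\omega_0^2$. It runs in cycles $j=2,3,\dots$, each with two phases.

*Pilot phase.* Choose $v_{n+1}=g(B_n)$ until the first $n$ at which
$$\log\log B_n\ge j^4,\qquad\left|\frac{\gamma\Gamma Q_n}{\log\log B_n}-1\right|\le\frac1j,\qquad\sum_{i\le n}v_i^{3/2}\le B_n^{1/2}, \tag{3.9}$$
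and also
$$(-1)^j\bar M_n\ge(1-1/j)\sqrt{2\alpha B_n\log\log B_n}. \tag{3.10}$$

*Follow-up phase.* With this $n$, observe $\lceil sB_n^2/Q_n\rceil$ further subjects, each with $v_i=Q_n/B_n\le1$.

Thus the experimenter collects very short paths until the mean appears significantly different from $\mu_0$, and then observes a batch of longer paths.

#### 3.3.2 Verification

If a pilot phase never ends, then $B_n\to\infty$ and $T_n\to0$. Comparing sums with the integrals of $g$ and $g^{1/2}$ gives
$$\gamma\Gamma Q_n\sim\log\log B_n,\qquad\sum_{i\le n}v_i^{3/2}=o(B_n^{1/2}).$$
So (3.9) eventually holds. If all pilot phases end, (3.9) itself gives $T_n\to0$ and $Q_n\to\infty$. In both cases, $A_n\sim\alpha B_n$ and $D_n\sim\gamma Q_n\to\infty$ by (3.2).

Next, $|\bar M_n-M_n|\lesssim\sum_{i\le n}|\beta_i|S_i$. The summands have conditional means $O(v_i^{3/2})$ and conditional variances $O(v_i^2)$. Lemma 1 gives
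$$\bar M_n-M_n=O\Big(\sum_{i\le n}v_i^{3/2}\Big). \tag{3.11}$$
By (2.4) and (3.11), condition (3.10) would a.s. hold infinitely often in an unending pilot phase. Hence a.s. every pilot phase ends.

By (3.9), we have $v_i\ge g(B_{i-1})$ in the follow-up phases too. As $g$ is nonincreasing, $Q_n\ge\int_0^{B_n}g$. Therefore $\limsup L_n/D_n\le\Gamma$, and (3.9) shows that equality holds.

Let $n$ and $N$ be the ends of the two phases of cycle $j$. As $j\to\infty$, (2.4) and (3.9)–(3.11) give
$$M_n\sim(-1)^j\sqrt{2\Gamma A_nD_n},\qquad C_n=o(\sqrt{A_nD_n}).$$
By (3.2), the follow-up phase yields
$$A_N\sim(1+s)A_n,\qquad D_N\sim(1+s)D_n,\qquad C_N\sim\operatorname{sgn}(\chi)\,\rho s\sqrt{A_nD_n}.$$
Given $\mathcal F_n$, the increment $M_N-M_n$ has mean zero and variance $O(B_n)$. Chebyshev's inequality and the Borel–Cantelli lemma show that eventually $|M_N-M_n|\le j\sqrt{B_n}$. This is $o(\sqrt{A_nD_n})$, because $D_n\gtrsim j^4$.

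Substituting in (3.4) and using $\rho^2s^2=s^2-1$, we find that $\Delta_N$ eventually alternates in sign, and that
$$|\Delta_N|\to\frac{\sqrt{2\Gamma}\,\rho s}{(1+s)^2-\rho^2s^2}=\kappa\sqrt{\Gamma/2}.$$
The argument is unaffected if finitely many subjects precede the first cycle, since they change each sum by a bounded amount.

**Theorem 6.** *Assume (H1)–(H3) with $r$ odd. For each $\mu_0\in(\underline\mu,\overline\mu)$ and each $\Gamma>0$, there is a sequential design such that, for every $\omega_0^2\in(\underline\omega^2,\overline\omega^2)$, a.s.*
$$T_i\to0,\qquad\sum T_i^{2r+2}=\infty,\qquad\limsup_n\frac{\log\log A_n}{D_n}=\Gamma,$$
*and*
$$\limsup_n\Delta_n=-\liminf_n\Delta_n=\kappa\sqrt{\Gamma/2}>0.$$
*In particular, by (3.5), the posterior is a.s. inconsistent for every prior allowed by (H2).*

Thus the constant in Theorem 5 is exact. Moreover, the term $o(D_n)$ in Theorem 2(b) cannot be replaced by any positive multiple of $D_n$.

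### 3.4 The set of parameters at which consistency fails

#### 3.4.1 An estimator that is consistent under every design

We show that the data in Theorem 6 do determine $\omega_0^2$. The idea is to orthogonalize the two scores separately for each subject.

Use path $i$ only up to time $T_i'=\min\{T_i,(1+Q_{i-1}')^{-1}\}$, where $v_i'=(T_i')^{r+1}$ and $Q_n'=\sum_{i\le n}(v_i')^2$. If $Q_n'$ is bounded, then $T_i'$ is at least a constant multiple of $T_i$, so $Q_n$ is bounded too. On $\{Q_\infty=\infty\}$ we therefore have $Q_n'\to\infty$ and $T_i'\to0$.

Let starred quantities be computed at the horizon $T_i'$, with the known point $\theta_*=(\overline\mu,\overline\omega^2)$ in place of $\theta_0$. Formulas (2.1), (2.2), (2.5), (3.1) and (3.2) still apply, since they do not need an interior point. Put
$$\psi_i=(\beta_i^*)^2-S_i^*-\frac{2c_i^*}{a_i^*}\beta_i^*,\qquad e_i=d_i^*-\frac{(c_i^*)^2}{a_i^*}.$$
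By (2.2), $e_i\ge d_i^*/3$, so $e_i\asymp(v_i')^2$. By (2.1),
$$E_{i-1}^*\psi_i=E_{i-1}^*\psi_i\beta_i^*=0,\qquad E_{i-1}^*\psi_i\{(\beta_i^*)^2-S_i^*\}=4e_i.$$

Put $m_*=\mu_0-\overline\mu$ and $\delta_*=\omega_0^2-\overline\omega^2\le0$. By (2.5), the likelihood ratio of $\theta_0$ to $\theta_*$ for the shortened path is at most a constant times $e^{k|\beta_i^*|}$, for a constant $k$. After enlarging $k$, Taylor expansion shows that it equals
$$1+m_*\beta_i^*+\tfrac12(m_*^2+\delta_*)\{(\beta_i^*)^2-S_i^*\}+O\Big(\big(|\beta_i^*|+\sqrt{S_i^*}\big)^3e^{k|\beta_i^*|}\Big).$$
Hölder's inequality, (3.1) and the exponential moments of $\beta_i^*$ under $\theta_*$ now give
$$E_{i-1}\psi_i=2(m_*^2+\delta_*)e_i+O\big((v_i')^{5/2}\big),\qquad E_{i-1}\psi_i^2\lesssim(v_i')^2.$$
By Lemma 1, on $\{Q_\infty=\infty\}$,
$$\frac{\sum_{i\le n}\psi_i}{2\sum_{i\le n}e_i}\to(\mu_0-\overline\mu)^2+\omega_0^2-\overline\omega^2.$$
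The posterior mean of $\mu$ converges to $\mu_0$ by Theorem 1. Together, these give a strongly consistent estimator of $\theta_0$.

Under the joint law of parameter and data, $\theta$ is therefore a function of the data on $\{Q_\infty=\infty\}$. As in Doob (1949), martingale convergence over a countable base of open sets gives posterior consistency on that event for almost every $\theta_0$.

#### 3.4.2 One design with many exceptional parameters

We use a category argument in the spirit of Freedman (1965). Let $r$ be odd, and choose $\Gamma$ with $\kappa\sqrt{\Gamma/2}>\overline\omega^2-\underline\omega^2$. Let $\theta^{(j)}$ be a dense sequence in the interior of $\Omega$.

Build a design in stages ending at non-random times $n_j$. Stage $j$ begins with one subject of horizon $1$, which ensures $Q_\infty=\infty$. It then runs the design of Section 3.3 for $\mu^{(j)}$.

Under $\theta^{(j)}$, an indefinitely long stage would a.s. make $\tilde\omega_n^2$ equal each endpoint of $[\underline\omega^2,\overline\omega^2]$ infinitely often. Let $\mathcal E_j$ be the event that, for each endpoint, at some time in stage $j$ the posterior gives mass above $1-1/j$ to its $1/j$-neighbourhood. By (3.5), we may choose $n_j$ so that $P_{\theta^{(j)}}(\mathcal E_j)>1-2^{-j}$.

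The event $\mathcal E_j$ depends on finitely many paths. By Scheffé's lemma, the same inequality holds on an open neighbourhood $O_j$ of $\theta^{(j)}$ in the interior of $\Omega$. The set $\bigcap_k\bigcup_{j\ge k}O_j$ is a dense $G_\delta$. For $\theta_0$ in this set, the Borel–Cantelli lemma along $\{j:\theta_0\in O_j\}$ shows that a.s. infinitely many $\mathcal E_j$ occur.

**Theorem 7.** *Assume (H1)–(H3).*

*(a) There is an estimator which, under every sequential design and every interior $\theta_0$, converges to $\theta_0$ a.s. on $\{\sum T_i^{2r+2}=\infty\}$.*

*(b) For each sequential design and Lebesgue-almost every $\theta_0$, the posterior is a.s. consistent on that event.*

*(c) If $r$ is odd, there is one sequential design with $\sum T_i^{2r+2}=\infty$ having the following property. For every $\theta_0$ in a dense $G_\delta$ subset of $\Omega$, the posterior of $\omega^2$ a.s. has the point masses at both $\underline\omega^2$ and $\overline\omega^2$ as weak limit points.*

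For linear regression, almost-everywhere consistency under feedback goes back to Sternby (1977). Nassiri-Toussi and Ren (1994) showed that the exceptional set there can be non-empty.

## 4 Summary and discussion

Under (H1)–(H3), divergence of the information guarantees posterior consistency for every sequential design precisely when the drift does not change sign at the initial value. The equation $dX_i=\phi_iX_i\,dt+dW_i$, with $T_i\le1$, shows both possibilities. From any $x\ne0$, the condition $\sum T_i^2=\infty$ is necessary and sufficient under every sequential design. From $x=0$, the condition $\sum T_i^4=\infty$ is necessary and sufficient for fixed designs, but does not suffice for sequential ones.

The mechanism is the identity $E_{i-1}\beta_i^3=3c_i$. A sign change makes the score for $\mu$ skewed even on arbitrarily short paths, and this keeps the two scores correlated. An error of $\sqrt{\log\log A_n}$ standard deviations in $\mu$ then produces an error of order $\sqrt{(\log\log A_n)/D_n}$ in $\omega^2$.

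The counterexamples use extremely many short paths, so they mark the boundary of the asymptotic theory rather than a difficulty at ordinary sample sizes. Under (H3), horizons bounded away from zero give $A_n\asymp D_n\asymp n$, and Theorems 2 and 3 then apply to every sequential design. We have not treated discrete observations, unbounded parameter spaces or multivariate random effects.

## References

Anscombe, F. J. (1954). Fixed-sample-size analysis of sequential observations. *Biometrics* 10, 89–100.

Delattre, M., Genon-Catalot, V. and Samson, A. (2013). Maximum likelihood estimation for stochastic differential equations with random effects. *Scandinavian Journal of Statistics* 40, 322–343.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS, Paris.

Du, K., Nair, Y. and Janson, L. (2025). Bernstein–von Mises for adaptively collected data. arXiv:2511.06639.

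Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics* 36, 454–456.

Große Ruse, M., Samson, A. and Ditlevsen, S. (2017). Multivariate inhomogeneous diffusion models with covariates and mixed effects. arXiv:1701.08284.

Lai, T. L., Robbins, H. and Wei, C. Z. (1978). Strong consistency of least squares estimates in multiple regression. *Proceedings of the National Academy of Sciences* 75, 3034–3036.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10, 154–166.

Maitra, T. and Bhattacharya, S. (2015). On Bayesian asymptotics in stochastic differential equations with random effects. *Statistics and Probability Letters* 103, 148–159. arXiv:1407.3971.

Maitra, T. and Bhattacharya, S. (2016). On asymptotics related to classical inference in stochastic differential equations with random effects. *Statistics and Probability Letters* 110, 278–288. arXiv:1407.3968.

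Nassiri-Toussi, K. and Ren, W. (1994). On the convergence of least squares estimates in white noise. *IEEE Transactions on Automatic Control* 39, 364–368.

Sternby, J. (1977). On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control* 22, 346–352.
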